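# Minima by unit replication and a critical width for networks with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating a hidden unit typically turns a minimum of a smooth network into a saddle point of a wider one. We show that this benefit of width does not extend to training with weight decay $\lambda>0$, however small. For an open set of data, three-layer tanh networks of every width $H\gtrsim 1/\lambda$ have local minima that consist of replicated units and are asymptotically no better than linear regression. These minima determine a critical width for gradient flow from the standard fan-in initialization. With high probability, the final training error is $O(\lambda\sqrt H)$, so learning succeeds for $H\ll\lambda^{-2}$. For $H\gtrsim\lambda^{-2}$, the network first fits the data and then converges to within $O(\lambda)$ of linear regression.

## 1 Introduction

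Wide neural networks are commonly thought to be easier to train than narrow ones, and the landscape of the training error offers one explanation. Fukumizu, Yamaguchi, Mototake and Tanaka [1], extending [2], embed a narrow network in a wide one by replicating units or by adding inactive ones. For smooth activation and vector output, they prove under mild conditions that replication turns a minimum into a saddle point [1, Theorem 5]. They also suggest that norm regularization favors inactive units over replicated ones [1, Section 5.3], and they leave the consequences for learning dynamics open.

This paper asks how far that picture extends to training with weight decay, and answers with examples. For tanh networks, replicated units become stable and inactive units become unstable. Beyond a critical width, gradient flow is captured by the replicated configurations with probability exponentially close to one.

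Later work on embedding has refined the unregularized theory [3, 4, 5]. For scalar output, the replications of a minimum of positive error include saddle points except in degenerate cases [5]. Wide networks can have suboptimal minima [6, 7, 8], but without regularization they have no suboptimal basin once the width reaches the sample size [9, 10]. Sufficiently wide ReLU networks with weight decay also have no spurious valley [11]. Weight decay can make the origin a bad minimum when there are two or more hidden layers [12]. The minima found here occur with one hidden layer, at arbitrarily small weight decay, and away from the origin.

The closest results on dynamics concern homogeneous networks. ReLU networks can fail to fit the data when the biases start at zero [13] or when the initialization is small [14]. With weight decay, Boursier et al. [15] give theory and experiments indicating that large width together with large initialization is favorable for ReLU. This is the regime in which we prove failure for tanh. Lewkowycz and Gur-Ari [16] found that weight decay shrinks the kernel of an infinitely wide homogeneous network, so that an initial fit is lost. For finite homogeneous networks, Lyu et al. [17] show that the kernel phase gives way to a phase of norm minimization. We follow a finite tanh network through all times and locate the width at which the outcome changes. To our knowledge, no such threshold has been proved before.

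Our results are the following.

- Under a sign condition on the data, every width $H\gtrsim1/\lambda$ admits a nearly linear local minimum with no inactive unit. For scalar output it consists of $H$ copies of one unit and has a positive definite Hessian.
- From fan-in initialization, the critical width has exact order $\lambda^{-2}$ for an open set of data. Well below it the final error is small. Above it the final error is that of linear regression, up to $O(\lambda)$.
- From Glorot initialization, failure occurs already for $H\gtrsim1/\lambda$.

Complete proofs are deferred to the Supplements.

## 2 Neural network with weight decay

Let $(x_\nu,y_\nu)\in\mathbb R^D\times\mathbb R^M$, $1\le\nu\le n$, be training data. We assume throughout that the inputs span $\mathbb R^D$, are nonzero, and are distinct up to sign. A bias may be included as a constant input coordinate. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. For functions on the data we use $\langle a,b\rangle_n=\frac1n\sum_\nu a(x_\nu)\cdot b(x_\nu)$, with norm $\|\cdot\|_n$.

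A network with $H$ units $\theta_j=(v_j,w_j)\in\mathbb R^M\times\mathbb R^D$ has output, training error and objective
$$
f(x)=\sum_{j=1}^H v_j\tanh(w_j\cdot x),\qquad L=\tfrac12\|f-y\|_n^2,\qquad J=L+\tfrac\lambda2|\theta|^2. \tag{1}
$$
With the residual $r_\nu=f(x_\nu)-y_\nu$, put
$$
R(w)=\frac1n\sum_\nu r_\nu\tanh(w\cdot x_\nu),\qquad \psi(v,w)=v\cdot R(w)+\tfrac\lambda2(|v|^2+|w|^2).
$$
Derivatives of $R$ and $\psi$ are taken with $r$ fixed. The gradient flow of $J$ is
$$
\dot\theta_j=-\nabla\psi(\theta_j), \tag{2}
$$
and the Hessian is
$$
\nabla^2J=\Gamma+\operatorname{diag}\bigl(\nabla^2\psi(\theta_1),\dots,\nabla^2\psi(\theta_H)\bigr), \tag{3}
$$
where the Gauss–Newton matrix $\Gamma\succeq0$ has rank at most $nM$. Since $J$ is analytic and coercive, Łojasiewicz's theorem [18] shows that every trajectory converges to a stationary point $\theta_\infty$.

### 2.1 Two initializations

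All initial entries are independent. Those of $v_j$ are uniform on $[-\beta,\beta]$, where $0<\beta\le3/\sqrt H$.

**(I) Fan-in.** The entries of $w_j$ are uniform on $[-a,a]$ for a fixed $a>0$. This covers the usual uniform schemes with variance proportional to $1/\text{fan-in}$.

**(II) Glorot.** The entries of $w_j$ are uniform on $[-a_H,a_H]$, where $1\le a_H\sqrt H\le3$. For large $H$ this covers the scheme of [19].

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the data and on $a$. They never depend on $H$ or $\lambda$.

### 2.2 Conditions on the data

Let $Ax$ be the linear least squares fit, with residual $r^\circ_\nu=Ax_\nu-y_\nu$ and error $L_{\rm lin}=\frac12\|r^\circ\|_n^2$. If $A$ has rank $M$, put $U=(AA^T)^{-1/2}A$, so that $UU^T=I$, and define the quartic form
$$
Q(z)=-\frac1{3n}\sum_\nu(z\cdot r^\circ_\nu)(z\cdot Ux_\nu)^3,\qquad z\in\mathbb R^M. \tag{4}
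$$
We use the first of the following conditions to prove success, and the second to prove failure.

**(C1)** Every function on the inputs is the restriction of an odd polynomial of degree at most three.

**(C2)** $A$ has rank $M$, and $Q(z)>0$ for all $z\ne0$.

Condition (C1) holds for generic inputs if $n\le\binom{D+2}3$. Condition (C2) implies $L_{\rm lin}>0$. For $M=1$ it reads
$$
\sum_\nu(y_\nu-\hat y_\nu)\hat y_\nu^3>0,\qquad \hat y_\nu=Ax_\nu.
$$
We call $Q$ *nonsingular* if $\nabla Q$ has no zero in $\mathbb C^M\setminus\{0\}$. For $M=1$ this follows from (C2).

**Example.** Let $M=D$, and for each basis vector $e_i$ take the two samples $(e_i,e_i)$ and $(2e_i,8e_i)$. Then
$$
A=\tfrac{17}5I,\qquad L_{\rm lin}=\tfrac95,\qquad Q(z)=\tfrac6{5D}\textstyle\sum_i z_i^4.
$$
Both conditions hold and $Q$ is nonsingular. All three properties persist under small changes of the data.

## 3 Minima by unit replication

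### 3.1 A region that gradient flow cannot leave

Put $\Sigma=\frac1n\sum_\nu x_\nu x_\nu^T$, and let $|B|_\Sigma=|B\Sigma^{-1/2}|$ for an $M\times D$ matrix $B$. Define
$$
m=\max_j|\theta_j|^2,\qquad g=\frac1n\sum_\nu r_\nu x_\nu^T,\qquad \mathcal E=J-L_{\rm lin}-\lambda\langle U,A\rangle,
$$
and the compact set
$$
\mathcal T=\{\theta:\ m\le\rho^2\lambda,\ \ |g+\lambda U|_\Sigma\le\varepsilon\lambda,\ \ \mathcal E\le\delta\lambda\}. \tag{5}
$$
The constants $\rho,\varepsilon,\delta\in(0,1)$ are chosen sufficiently small, in this order, depending only on the data.

**Proposition 1.** *Assume (C2) and $0<\lambda\le c$. For every $H$, the set $\mathcal T$ is forward invariant under (2). Each of its points satisfies*
$$
|f(x)-Ax|\le C\lambda(|x|+|x|^3)\quad(x\in\mathbb R^D),\qquad |L-L_{\rm lin}|\le C\lambda. \tag{6}
$$

The mechanism is as follows. Many small units with $w_j=U^Tv_j$ can share the linear map $A$, and their total penalty does not depend on how they share it. The cubic term of tanh breaks the tie by adding about $\sum_jQ(v_j)$ to the error. If $Q$ is positive, this term pushes back any unit that grows much larger than the others, so no unit reaches the nonlinear range.

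### 3.2 Structure of the minima

**Theorem 2.** *Assume (C2), $0<\lambda\le c$ and $H\ge C/\lambda$. Then $J$ has a local minimum in $\mathcal T$. Every stationary point in $\mathcal T$ with $\nabla^2J\succeq0$ has the following properties.*

*(i) For every $j$, each of $v_j$, $w_j$ and $DR(w_j)$ is nonzero.*

*(ii) If $Q$ is nonsingular, the units take at most $(3^M-1)/2$ values up to sign.*

*(iii) If $M=1$, all units are equal up to sign, and $\nabla^2J$ is positive definite.*

The units $\theta_j$ and $-\theta_j$ compute the same function. Thus (ii) describes a unit replication of a network whose size depends only on $M$. These minima are far from global: $n$ units can interpolate the data, so $\min J\le C\lambda$ for $H\ge n$.

For scalar output, the sign in (C2) cannot be reversed.

**Proposition 3.** *Let $M=1$, $A\ne0$ and $Q(1)<0$. If $\rho$ is small enough and $0<\lambda\le\rho$, then at any width, every stationary point with $m\le\rho^2\lambda$ and $\|f-Ax\|_n\le\rho$ has a negative Hessian eigenvalue.*

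## 4 Critical width for gradient flow

### 4.1 Success and failure

The next theorem is our main result.

**Theorem 4.** *Use fan-in initialization, and let $0<\lambda\le c$ and $H\ge C$. With probability at least $1-Ce^{-cH}$, the following hold.*

*(i) At time $1/\lambda$, the training error is at most $C\lambda^2/H$.*

*(ii) Under (C1), $L(\theta_\infty)\le J(\theta_\infty)\le C\lambda\sqrt H$.*

*(iii) Under (C2), if $H\ge C\lambda^{-2}$, then $\theta_\infty\in\mathcal T$ and $\nabla^2J(\theta_\infty)\succeq0$. In particular, $\theta_\infty$ satisfies (6) and the properties in Theorem 2.*

Suppose both conditions hold, and let $\lambda\to0$ and $H\to\infty$. Then, in probability,
$$
L(\theta_\infty)\longrightarrow
\begin{cases}0&\text{if }\lambda^2H\to0,\\ L_{\rm lin}>0&\text{if }\lambda^2H\ge C.\end{cases}
$$
Hence the order $\lambda^{-2}$ cannot be improved in either direction.

**Theorem 5.** *Use Glorot initialization, and assume (C2), $0<\lambda\le c$ and $H\ge C/\lambda$. With probability at least $1-Ce^{-cH}$, we have $\theta_\infty\in\mathcal T$ and $\nabla^2J(\theta_\infty)\succeq0$.*

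### 4.2 Two phases of the flow

At first the hidden weights essentially shrink by the common factor $s=e^{-\lambda t}$, so their penalty has order $\lambda Hs^2$. Fitting a cubic function with such units costs a further $\lambda/(Hs^6)$ in output weights. The smallest sum has order $\lambda\sqrt H$, which explains the critical width. The following lemma gives the rigorous estimates.

**Lemma 6.** *Use fan-in initialization, with $0<\lambda\le1$ and $H\ge C$. Put $s=e^{-\lambda t}$ and $\mu=1$. Under (C1), the choice $\mu=\lambda(1+H^{-1}s^{-6})$ is also allowed. There is $c_0>0$ such that, with probability at least $1-Ce^{-cH}$, Theorem 4(i) holds and*
$$
L\le C\mu,\qquad |v_j|^2\le\frac{C\mu}{\lambda H},\qquad |w_j|\le Cs,\qquad \sum_jw_jw_j^T\succeq cHs^2I
$$
*at every time $t\ge1/\lambda$ for which $\mu\le c_0\lambda Hs^2$.*

Above the critical width, this phase lasts until the units are small enough for the network to behave like a linear one. Let $\Delta$ be the $H\times H$ matrix with entries $w_j\cdot w_k-v_j\cdot v_k$, and let $\operatorname{eig}_D$ denote the $D$-th largest eigenvalue. We borrow the use of $\Delta$ from the theory of linear networks [20, 21].

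**Lemma 7.** *Suppose that $A$ has rank $M$. For any $K\ge1$ and $\rho,\varepsilon,\delta\in(0,1)$, there is $\gamma>0$ with the following property. Let $0<\lambda\le\gamma$, and suppose that at some time*
$$
L\le K,\qquad m\le KS_0/H,\qquad \operatorname{eig}_D\Delta\ge S_0/K \tag{7}
$$
*for a number $S_0$ with $1\le S_0\le\min\{K/\lambda,\ \gamma\lambda H\}$. Then the flow later reaches a point where all three inequalities in (5) are strict.*

## 5 Discussions

### 5.1 Comparison with the unregularized embedding

Suppose that a narrow unit $(\zeta_i,u_i)$ is replaced by $k_i$ copies of $(\zeta_i/k_i,u_i)$. On such networks, $J$ equals the narrow training error plus $\frac\lambda2\sum_i(|\zeta_i|^2/k_i+k_i|u_i|^2)$. A local minimum as in Theorem 2(ii) is therefore the replication of a local minimum of this induced objective.

Up to normalization, $DR(w_j)$ is the matrix $F$ of [1, Lemma 4]. Without weight decay, $F\neq0$ forces a saddle after replication, because the Hessian contains a block $\left(\begin{smallmatrix}0&\tilde F\\ \tilde F^T&\tilde G\end{smallmatrix}\right)$ with $\tilde F\ne0$. Our minima have $F\ne0$ at every unit. This saddle criterion therefore cannot be extended uniformly in the width to any small positive weight decay. Theorems 4 and 5 also show that training can select replication and leave no unit inactive, contrary to the suggestion in [1, Section 5.3].

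### 5.2 Additional remarks

**Frequency of the sign condition.** Let $M=1$ and $n>D$, and assume (C1). Then $\sum_\nu(y_\nu-\hat y_\nu)\hat y_\nu^3$ is a nonzero polynomial in $y$, and it changes sign under the reflection $y\mapsto2\hat y-y$. For a linear target with i.i.d. centered Gaussian noise, (C2) thus holds with probability exactly $1/2$.

**Scope.** The results concern gradient flow and square loss in the parameterization (1), and the constants depend on the data. For $M\ge2$, we prove that local minima exist in $\mathcal T$, but for the limit of the flow we prove only second-order stationarity. We do not claim that the width in Theorem 5 is optimal.

## 6 Conclusions

With weight decay, unit replication can create attracting bad minima in tanh networks. For an open set of data, additional width changes the outcome of standard training from success to failure at $H\asymp\lambda^{-2}$. The outcome above this width when (C2) fails, and the corresponding threshold for deeper networks, remain open.

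---

# Supplements

## A Proof of Proposition 1

### A.1 Basic estimates

This subsection uses only $\operatorname{rank}A=M$. Let $V$ have columns $v_j$ and let $W$ have rows $w_j^T$, so that $\Delta=WW^T-V^TV$. Put
$$
P=VW,\qquad q=\sum_j|\theta_j|^4,\qquad d_j=w_j-U^Tv_j,\qquad h=g+\lambda U.
$$
Since $UU^T=I$, we have $|d|^2:=\sum_j|d_j|^2=|\theta|^2-2\langle U,P\rangle$.

The inequality $|\tanh u-u|\le|u|^3$ and the normal equations for $A$ give $g=(P-A)\Sigma+O(q)$. For every $\theta$, we thus have
$$
|f(x)-Px|\le q|x|^3,\qquad |P-A|+\|r-r^\circ\|_n\le C(|g|+q). \tag{8}
$$
Define $R^\circ$ as $R$ with $r^\circ$ in place of $r$. Since $r^\circ$ is orthogonal to linear functions,
$$
R^\circ(w)=T(w)+O(|w|^5),\qquad T(w):=-\frac1{3n}\sum_\nu r_\nu^\circ(w\cdot x_\nu)^3,
$$
and $|R^\circ(w)|\le C|w|^3$. Expanding $L=\frac12\|(f-Ax)+r^\circ\|_n^2$ gives the identity
$$
\mathcal E=\tfrac12\|r-r^\circ\|_n^2+\lambda\langle U,P-A\rangle+\tfrac\lambda2|d|^2+\sum_jv_j\cdot R^\circ(w_j). \tag{9}
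$$

Suppose now that $\lambda\le1$ and that $|g|+q$, and hence $\|r\|_n$, is bounded. The implied constants in (10)–(12) depend on that bound. Equation (2) becomes
$$
\dot v_j=-gw_j-\lambda v_j+O(|\theta_j|^3),\qquad \dot w_j=-g^Tv_j-\lambda w_j+O(|\theta_j|^3). \tag{10}
$$
The gradient of $g-(P-A)\Sigma$ with respect to $\theta_j$ is $O(|\theta_j|^3)$, and $|\dot\theta_j|=O(|\theta_j|)$. Its time derivative is therefore $O(q)$. Computing $\dot P$ from (10), we obtain
$$
\dot g\,\Sigma^{-1}=-VV^Tg-gW^TW-2\lambda P+O(q). \tag{11}
$$
In $\dot\Delta$ the terms containing $g$ cancel. The errors in (10) have total norm $O(m|\theta|)$, so
$$
|\dot\Delta+2\lambda\Delta|\le Cm|\theta|^2. \tag{12}
$$

Finally, by the definition of $d_j$, each of
$$
VV^TU-P,\qquad UW^TW-P,\qquad VV^T-PU^T
$$
is $O(|\theta||d|)$. Also $AU^T=(AA^T)^{1/2}\succ0$. By (8), there is thus $c_1>0$ such that $|g|+q+|d|\le c_1$ implies $|\theta|\le C$ and $VV^T\succeq cI$. Substitute $g=h-\lambda U$ in (11) and take the inner product with $h$. This gives
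$$
\frac{d}{dt}|h|_\Sigma\le-c|h|_\Sigma+C(\lambda|d|+q)\qquad\text{if }|g|+q+|d|\le c_1. \tag{13}
$$
Derivatives of norms are understood as upper right derivatives.

### A.2 Invariance

Write $\vartheta=(v,w)$ for the parameter of one unit, and $d(\vartheta)=w-U^Tv$. If $d(\vartheta)=0$, then $v\cdot T(w)=Q(v)$. By (C2), homogeneity and compactness of the unit sphere,
$$
v\cdot T(w)\ge c|\vartheta|^4-C|d(\vartheta)|^2|\vartheta|^2. \tag{14}
$$

Let $\theta\in\mathcal T$, so that $|g|\le C\lambda$. For small $\rho$, equations (8), (9) and (14) yield
$$
\delta\lambda\ge\mathcal E\ge\tfrac\lambda4|d|^2+cq-C\lambda(\lambda+q).
$$
For small $\lambda\le\delta$, it follows that $|d|^2\le C\delta$ and $q\le C\delta\lambda$. Now (8) gives $\|r-r^\circ\|_n\le C\lambda$ and proves (6).

For $|\vartheta|^2\le\rho^2\lambda$, Taylor expansion of tanh and (14) give
$$
\begin{aligned}
\vartheta\cdot\nabla\psi(\vartheta)&=\lambda|\vartheta|^2+2v\cdot gw+4v\cdot T(w)+O(\lambda|\vartheta|^4)\\
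&\ge\tfrac\lambda2|d(\vartheta)|^2+c|\vartheta|^4-C\varepsilon\lambda|\vartheta|^2.
\end{aligned} \tag{15}
$$
Here we used $\lambda|\vartheta|^2+2v\cdot gw=\lambda|d(\vartheta)|^2+2v\cdot hw$.

Choose $\varepsilon\ll\rho^2$. Then (15) is positive on the sphere $|\vartheta|^2=\rho^2\lambda$, so a unit on that sphere moves strictly inward. Next choose $\delta\ll\varepsilon^2$. If $|h|_\Sigma=\varepsilon\lambda$, then (13) gives
$$
\frac d{dt}|h|_\Sigma\le-c\varepsilon\lambda+C\sqrt\delta\,\lambda<0.
$$
Since $\mathcal E$ never increases, $\mathcal T$ is forward invariant. ∎

The proof also shows that the first two inequalities in (5) are strict at every stationary point in $\mathcal T$.

## B Proof of Lemma 6

### B.1 Sampling at all scales

Write $\omega_j=w_j(0)$ and $N=(\sum_j|R(w_j)|^2)^{1/2}$. We always have $N\le\sqrt H\|r\|_n$.

**Lemma 8.** *There is $\eta_0\in(0,1)$ such that the following holds with probability at least $1-Ce^{-cH}$. For every residual $r$, every $s\in(0,1]$, and all weights with $\max_j|w_j/s-\omega_j|\le\eta_0$:*

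*(a) $|R(w_j)|+s|DR(w_j)|\le CN/\sqrt H$ for all $j$, and $W^TW\succeq cHs^2I$;*

*(b) $N\ge c\sqrt H\|r\|_n$ if $s\ge1/e$;*

*(c) $N\ge c\sqrt H s^3\|r\|_n$ if (C1) holds.*

*Proof.* The functions $w\mapsto\tanh(w\cdot x_\nu)$ are linearly independent. To see this, restrict them to a line on which their slopes are nonzero and have distinct absolute values, and consider the complex poles nearest to zero.

Choose a basis $p_1,\dots,p_n$ of their span adapted to the filtration by order of vanishing at zero, as in [23]. The lowest homogeneous parts of the $p_i$, of degrees $k_i$, are then linearly independent. The vector function
$$
p^s(\omega)=\bigl(s^{-k_i}p_i(s\omega)\bigr)_{i=1}^n
$$
extends analytically to $s=0$. For every $s\in[0,1]$, its components are linearly independent on $[-a,a]^D$. By compactness, $\mathbb E[p^s(\omega_j)p^s(\omega_j)^T]\succeq cI$ uniformly in $s$.

Apply Hoeffding's inequality at a fixed, sufficiently fine grid of values of $s$. By uniform continuity in $(s,\omega)$, for small $\eta_0$ we have, with the stated probability,
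$$
\frac1H\sum_jp^s(w_j/s)\,p^s(w_j/s)^T\succeq cI
$$
for all admissible $s$ and $w_j$. The same argument applies to $H^{-1}s^{-2}W^TW$.

Write $R(s\omega)=Bp^s(\omega)$ with a matrix $B$. The last display gives $|B|\le CN/\sqrt H$. Hence $\omega\mapsto R(s\omega)$ has $C^3$ norm at most $CN/\sqrt H$ on the ball of radius $a\sqrt D+1$. This proves (a). It also proves (b), since the supremum of $|R|$ on a fixed ball is a norm of $r$. The first and third derivatives at zero give
$$
s\Bigl|\sum_\nu r_\nu\otimes x_\nu\Bigr|+s^3\Bigl|\sum_\nu r_\nu\otimes x_\nu^{\otimes3}\Bigr|\le CN/\sqrt H.
$$
Under (C1) these two moments determine $r$, which proves (c). ∎

### B.2 Dynamics

Work on the event of Lemma 8, with $s=e^{-\lambda t}$. Put
$$
Z=\max_j|w_j/s-\omega_j|,\qquad b=\sqrt H\max_j|v_j|,
$$
and let $\tau\le\infty$ be the first time at which $Z=\eta_0$. For $t\le\tau$, equation (2) and Lemma 8(a) give
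$$
b(t)\le C+C\int_0^te^{-\lambda(t-t')}N\,dt',\qquad Z(t)\le C\int_0^t\frac{bN}{Hs^2}\,dt'. \tag{16}
$$
Moreover, $|\nabla L|\ge N$ and
$$
|\theta\cdot\nabla L|=\Bigl|\sum_jv_j\cdot\bigl(R(w_j)+DR(w_j)w_j\bigr)\Bigr|\le C|V|N.
$$
Since $\dot L=-|\nabla L|^2-\lambda\theta\cdot\nabla L$ and $\sum_jv_j\cdot R(w_j)=\langle r,f\rangle_n$, we obtain, for some $C_1\ge1$,
$$
\dot L\le-\tfrac12N^2+C_1\lambda^2|V|^2,\qquad \frac d{dt}|V|^2=-2\lambda|V|^2-4L-2\langle r,y\rangle_n. \tag{17}
$$

**Times up to $1/\lambda$.** Let $\bar V$ be the maximum of $|V|$ on $[0,\min(\tau,1/\lambda)]$. Initially $L\le CH$ and $|V|\le C$. On this interval, Lemma 8(b) and the first part of (17) give
$$
\|r\|_n\le C\sqrt He^{-cHt}+C\lambda\bar V/\sqrt H.
$$
Integrating the second part of (17) yields $\bar V^2\le C+C\bar V$, so $\bar V\le C$. Consequently $N\le CHe^{-cHt}+C\lambda$, whose integral over the interval is bounded by $C$.

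By (16), $b\le C$ and $Z\le C/H$. For large $H$, therefore, $\tau>1/\lambda$ and
$$
L(\theta(1/\lambda))\le CHe^{-cH/\lambda}+C\lambda^2/H\le C\lambda^2/H.
$$
This is Theorem 4(i).

**Later times.** Put $E=L+C_1\lambda|V|^2$, so that $E(1/\lambda)\le C\lambda$. By (17),
$$
\dot E\le-\tfrac12N^2-C_1\lambda^2|V|^2-4C_1\lambda L+2C_1\lambda\|y\|_n\|r\|_n.
$$
The last term is at most $2C_1\lambda L+C\lambda$. Under (C1), Lemma 8(c) also bounds it by $\frac14N^2+C\lambda^2/(Hs^6)$. For either choice of $\mu$, we conclude that
$$
\dot E\le-\tfrac14N^2-\lambda E+C\lambda\mu.
$$
Since $\mu$ is nondecreasing and $\mu\ge\lambda$, integration gives
$$
E(t)+\tfrac14\int_{1/\lambda}^te^{-\lambda(t-t')}N^2\,dt'\le C\mu(t).
$$
By Cauchy–Schwarz, $\int_{1/\lambda}^te^{-\lambda(t-t')}N\,dt'\le C\sqrt{\mu(t)/\lambda}$. Insert this in (16), using $s(t')^{-2}=s(t)^{-2}e^{-2\lambda(t-t')}$. For $1/\lambda\le t\le\tau$, we get
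$$
b\le C\sqrt{\mu/\lambda},\qquad Z\le\frac{C_2\,\mu}{\lambda Hs^2}.
$$
The last bound increases with $t$. With $c_0=\eta_0/(2C_2)$, every time allowed in Lemma 6 thus precedes $\tau$. The assertions follow from the bounds on $E$, $b$ and $Z$, and from Lemma 8(a). ∎

## C Proof of Lemma 7

Take the time in (7) to be zero, and put $S=S_0e^{-2\lambda t}$ and $u=|g|_\Sigma$. Let $t_*$ be the time at which $S=\eta$. We first choose $\eta\le1/4$ small, then a constant $K_\eta\ge2K$, and finally $\gamma$ small. In this section $c,C$ may depend on $K$, but not on $\eta$, $K_\eta$ or $\gamma$.

**Step 1: the units stay small.** We claim that on $[0,t_*]$,
$$
m\le K_\eta S/H,\qquad |e^{2\lambda t}\Delta-\Delta(0)|\le\frac{S_0}{2K},\qquad u\le u(0)+2. \tag{18}
$$
These inequalities are strict at time zero. We assume them up to some time in $[0,t_*]$ and show that they remain strict.

Take $K_\eta^2\gamma\le1$. Since $q\le Hm^2$ and $S_0/H\le\gamma\lambda$, the first inequality gives
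$$
q\le\lambda S\le K,\qquad \int\frac qS\,dt\le1,\qquad \int m\,dt\le K_\eta\gamma\le1. \tag{19}
$$
Also $u(0)\le C$, because $L\le K$ at time zero. Thus $|g|+q\le C$ and $|P|\le C$, and (10)–(12) apply.

By Weyl's inequality, $\operatorname{eig}_D(WW^T)\ge\operatorname{eig}_D\Delta\ge S/(2K)$. Hence $W^TW\succeq\frac S{2K}I$, and (11) yields
$$
\dot u\le-cSu+C(\lambda+q). \tag{20}
$$
For $\lambda\ll\eta$, the right side is negative whenever $u\ge1$. This improves the third inequality in (18) to $u\le u(0)+1$.

For $\lambda\ll\eta$, equation (20) also gives
$$
\frac d{dt}\frac uS\le-\frac c2u+C\,\frac{\lambda+q}S.
$$
Since $\int\lambda/S\,dt\le1/(2\eta)$, we obtain $\int u\,dt\le C/\eta$. By (10),
$$
\frac d{dt}|\theta_j|^2\le(-2\lambda+Cu+Cm)|\theta_j|^2,
$$
so $m\le Ke^{C/\eta}S/H$. Choosing $K_\eta=2Ke^{C/\eta}$ makes the first inequality strict.

Finally, (12), (19) and $|\theta|^2\le K_\eta S$ give
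$$
|e^{2\lambda t}\Delta-\Delta(0)|\le CK_\eta S_0\int m\,dt\le CK_\eta^2\gamma S_0.
$$
For small $\gamma$, the second inequality is strict as well. This proves (18).

**Step 2: the layers align.** While $\eta\le S\le4\eta$, we have $q\le4\eta\lambda$, and (20) gives $\dot u\le-c\eta u+C\lambda$. Each halving of $S$ takes time $(\log2)/(2\lambda)$. On the final interval $\eta\le S\le2\eta$, it follows that
$$
u\le Ce^{-c\eta/\lambda}+C\lambda/\eta\le C\lambda/\eta.
$$
By (8), for small $\gamma$ we have $|P-A|\le\eta$ on this interval. Since $|\Delta(0)|\le KS_0$, equation (18) also gives $|\Delta|\le C\eta$.

The identity $|\Delta|^2=|W^TW|^2+|VV^T|^2-2|P|^2$ now shows that $|\theta|\le C$. Therefore
$$
\begin{aligned}
(VV^T)^2&=PP^T-V\Delta V^T=AA^T+O(\eta),\\
(W^TW)^2&=P^TP+W^T\Delta W=A^TA+O(\eta).
\end{aligned}
$$
The square root is $\frac12$-Hölder continuous on positive semidefinite matrices, and $\operatorname{tr}(AA^T)^{1/2}=\operatorname{tr}(A^TA)^{1/2}=\langle U,A\rangle$. Taking square roots and traces gives $|\theta|^2=2\langle U,A\rangle+O(\sqrt\eta)$. Thus $|d|^2\le C\sqrt\eta$ throughout the final interval.

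**Step 3: the flow enters $\mathcal T$.** For small $\eta$ and $\gamma$, inequality (13) applies on the final interval. Integrating it, and using (8), (9) and (18), we find at time $t_*$ that
$$
|h|_\Sigma\le Ce^{-c/\lambda}+C\eta^{1/4}\lambda,\qquad
\mathcal E\le C\lambda^2/\eta^2+C\sqrt\eta\,\lambda,\qquad
m\le K_\eta\gamma\lambda.
$$
Choose $\eta$ so that $C\eta^{1/4}<\varepsilon/2$ and $C\sqrt\eta<\delta/2$, and then take $\gamma$ small. All three inequalities in (5) are strict. ∎

## D Proofs of Theorems 4 and 5

We use the following result of [24]. For a $C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of (2). Both initializations have densities, so $\nabla^2J(\theta_\infty)\succeq0$ almost surely.

### D.1 Proof of Theorem 4

Part (i) is contained in Lemma 6.

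For (ii), use the second choice of $\mu$ and the time at which $s^8=2/(c_0H^2)$. For large $H$ this time exceeds $1/\lambda$, and
$$
\frac\mu{\lambda Hs^2}=\frac1{Hs^2}+\frac{c_0}2\le c_0.
$$
Lemma 6 gives $J\le C\mu+C\lambda Hs^2\le C\lambda\sqrt H$. Since $J$ never increases, (ii) follows.

For (iii), take $\mu=1$ and a large constant $K'\ge\max(1,1/c_0)$. Consider the time at which $Hs^2$ equals $S_0:=K'/\lambda$. It exceeds $1/\lambda$ when $H\ge C\lambda^{-2}$. Lemma 6 gives $L\le C$, $m\le CS_0/H$, and
$$
\operatorname{eig}_D\Delta\ge\operatorname{eig}_D(WW^T)-|V|^2\ge cS_0-C/\lambda\ge cS_0/2,
$$
where the last step fixes $K'$. Thus (7) and $S_0\le K/\lambda$ hold for a constant $K$. The remaining requirement $S_0\le\gamma\lambda H$ is exactly $H\ge(K'/\gamma)\lambda^{-2}$. By Lemma 7 the flow enters $\mathcal T$, and by Proposition 1 it stays there. ∎

### D.2 Proof of Theorem 5

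Initially $m\le C/H$. Also $L\le C$, because $|f(x)|\le|\theta|^2|x|$. By Hoeffding's inequality, $W^TW\succeq I/4$ and $|P|\le1/8$ with probability at least $1-Ce^{-cH}$. On this event, every vector $z=W\xi$ satisfies
$$
z^T\Delta z=|W^TW\xi|^2-|P\xi|^2\ge\bigl(\tfrac14-\tfrac1{16}\bigr)|z|^2.
$$
Hence $\operatorname{eig}_D\Delta\ge3/16$. Lemma 7 applies with $S_0=1$ when $H\ge1/(\gamma\lambda)$, and Proposition 1 completes the proof. ∎

## E Proofs of Theorem 2 and Proposition 3

### E.1 Proof of Theorem 2

By Section D.2, $\mathcal T$ contains a point with $\mathcal E<\delta\lambda$. Minimize $J$ over the compact set $\mathcal T$. By forward invariance, a minimizer is stationary. All three inequalities in (5) are then strict, so it is a local minimum of $J$.

Now let $\theta\in\mathcal T$ be any stationary point with $\nabla^2J\succeq0$. Its units are critical points of $\psi$.

(i) By (6), some unit $\theta_k$ is nonzero. For any nonzero unit, (15) gives $|d_k|^2\le C\varepsilon|\theta_k|^2$. For small $\varepsilon$, both $v_k$ and $w_k$ are therefore nonzero, and (14) gives $v_k\cdot T(w_k)\ge c|\theta_k|^4$. The first line of (15) now implies
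$$
\theta_k^T\nabla^2\psi(0)\,\theta_k=\lambda|\theta_k|^2+2v_k\cdot gw_k<0.
$$
If some unit were zero, its diagonal block of $\Gamma$ would vanish, and (3) would contradict $\nabla^2J\succeq0$. Thus every unit is nonzero. Stationarity also gives $DR(w_j)^Tv_j=-\lambda w_j\ne0$.

(ii) We use two facts from [22, §§5 and 12].

- Suppose a polynomial is weighted homogeneous of degree one, with weights $\alpha_i$, and has an isolated complex critical point at zero. After terms of higher weighted degree are added, that point is still isolated and has multiplicity $\prod_i(\alpha_i^{-1}-1)$.
- The number of critical points in a ball, counted with multiplicity, is unchanged by a sufficiently small holomorphic perturbation, provided that none lies on the boundary.

For small $\lambda$, the function $\Psi(\vartheta)=\lambda^{-2}\psi(\sqrt\lambda\,\vartheta)$ is holomorphic on the complex unit ball. Since $|h|\le C\varepsilon\lambda$ and $\|r-r^\circ\|_n\le C\lambda$, it differs there by $O(\varepsilon+\lambda)$ from the fixed polynomial
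$$
\Psi_0(v,w)=\tfrac12(w-U^Tv)^T(w-U^Tv)+v^TT(w).
$$
Use the coordinates $v$ and $z=w-U^Tv$, with weights $1/4$ and $1/2$. Then $\Psi_0$ equals $\frac12z^Tz+Q(v)$ plus terms of higher weighted degree. As $Q$ is nonsingular, zero is an isolated critical point of multiplicity $3^M$.

Choose $\rho\le1/2$ so that $\Psi_0$ has no other critical point in the closed complex ball of radius $\rho$. For small $\varepsilon$ and $\lambda$, the function $\Psi$ has exactly $3^M$ critical points in this ball, counted with multiplicity. One of them is zero, and $\Psi$ is even. This proves (ii).

(iii) For $M=1$, the three distinct critical points $0,\theta_1,-\theta_1$ of $\psi$ exhaust this count. Each is therefore nondegenerate. By (15), the minimum of $\psi$ over the real ball of radius $\rho\sqrt\lambda$ is attained in the interior. It is not attained at zero, where $\psi$ has negative curvature. Hence it is attained at $\pm\theta_1$, and $\nabla^2\psi(\pm\theta_1)\succ0$. Equation (3) gives $\nabla^2J\succ0$. ∎

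### E.2 Proof of Proposition 3

Put $\kappa=-g^T/\lambda$. Stationarity and $m\le\rho^2\lambda$ give
$$
v_j=\kappa\cdot w_j+O(\rho^2|w_j|),\qquad w_j=v_j\bigl(\kappa+O(\rho^2)\bigr).
$$
Some unit is nonzero when $\rho<\|Ax\|_n$, and substituting the second relation in the first gives $|\kappa|=1+O(\rho^2)$. In particular, $|\theta|^2\le3|V|^2$ and $|g|\le2\rho$.

Stationarity also gives $\lambda|V|^2=-\langle r,f\rangle_n\le C$, so $q\le m|\theta|^2\le C\rho^2$. By (8), $P=A+O(\rho)$. Comparing this with $P^T=|V|^2(\kappa+O(\rho^2))$, we find $\kappa=U^T+O(\rho)$ and $|V|^2\ge c$. There are thus at least $c/(\rho^2\lambda)>n$ nonzero units.

For each of them, Taylor expansion and $\|r-r^\circ\|_n\le\rho$ give
$$
\theta_j^T\nabla^2\psi(\theta_j)\theta_j
=\theta_j^T\nabla^2\psi(\theta_j)\theta_j-\theta_j\cdot\nabla\psi(\theta_j)
=\bigl(8Q(1)+O(\rho)\bigr)v_j^4<0.
$$
The block diagonal term in (3) is therefore negative definite on a subspace of dimension greater than $n$. Since $\operatorname{rank}\Gamma\le n$, this subspace contains a nonzero vector of $\ker\Gamma$, on which $\nabla^2J$ is negative. ∎
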